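\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fn}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NatSL}{\ensuremath{\mathsf{NatSL}[\Fn]}}
\newcommand{\SL}{\ensuremath{\mathsf{SL}[\Fn]}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Short Proofs for Natural Strategy Logic:\\ Model Checking by First Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural strategies describe the behaviour of an agent by a short list of
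guarded actions. Belardinelli et al.\ built on them a quantitative Strategy
Logic with imperfect information, \NatSL. Their main theorem says that its
model checking is \PSPACE-complete, with or without recall, when complexity
bounds are counted in unary and the functions of $\Fn$ are evaluated in space
polynomial in the input. We give a short proof of this theorem. For the upper
bound, we observe that an until formula depends only on the order in which
states are first visited. For the lower bound, we read quantified Boolean
formulas in a fixed two-state game. The proof avoids a bound on plays that is
used in the original argument and fails under recall. We also derive their
second theorem, the incomparability of \NatSL\ and \SL\ over games with
imperfect information, from a single four-state game.
\end{abstract}

\section{Introduction}

Logics such as ATL~\cite{AHK} and Strategy Logic~\cite{MMPV} specify what the
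agents of a multi-agent system are able to enforce. Their strategies are
arbitrary functions of the history, which may be far too complicated for a
person to follow. \emph{Natural strategies}~\cite{JMMa,JMMb} are instead lists
of condition-action rules of bounded size, whose conditions may inspect the
past through regular expressions.

To analyse repeated keyword auctions, Belardinelli, Jamroga, Malvone,
Mittelmann, Murano and Perrussel~\cite{B} combined natural strategies with the
quantitative logic \SL~\cite{Bouyer}. Their main theorem is that model checking
the resulting logic \NatSL\ is \PSPACE-complete. The delicate case is the until
operator, which refers to an infinite play. They decompose the play into a
prefix and a loop, and follow it while storing at most $k\cdot|V|$ visited
states, where $k$ bounds the strategies and $V$ is the set of states. With
recall, however, a play may run for superpolynomially many steps before it
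reaches a new state (Remark~\ref{rem:long}). For hardness they appeal to
quantitative LTL~\cite{ABK}, without a reduction from arbitrary paths to
bounded strategies.

\head{Contribution}
We prove the main theorem in the setting of~\cite{B}: bounds count in unary,
and functions are evaluated in space polynomial in the input
(Theorem~\ref{thm:mc}). The idea is to \emph{delete every repeated state from
the play}. This preserves the value of until and leaves a list of at most $|V|$
states, however much memory the strategies use. Recall is thereby confined to
one subroutine that never looks at the formula, and the semantics itself is the
algorithm. No loop has to be located and no tree has to be unfolded. Hardness
follows by a substitution into a quantified Boolean formula. The only outside
facts used are the conversion of regular expressions to nondeterministic
automata and the hardness of QBF.

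We also shorten the proof of the other theorem of~\cite{B}, that \NatSL\ and
\SL\ have incomparable distinguishing power over games with imperfect
information (Theorem~\ref{thm:expr}). It is sketched there with two unrelated
pairs of two-agent games. We use one agent, one sentence and one game, observed
in three ways.

\subsection{Related work}

The logic and both theorems are due to Belardinelli et al.~\cite{B}. Like them,
we evaluate formulas recursively and enumerate strategies, a scheme that comes
from memoryless Strategy Logic~\cite{CLMM}; see~\cite{MMMP} for the
quantitative memoryless case. Jamroga et al.~\cite{JMMa} place ATL with natural
strategies with recall in \PSPACE. Aruta et al.~\cite{Aruta} do so for a fuzzy,
resource-bounded variant, by determinising the guards and exploring an
unfolding of exponential depth. The counting step in our Lemma~\ref{lem:run} is
the same standard argument, applied to a single play.

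Reductions from QBF are customary for strategic logics. The closest to ours
that we know is by Catta et al.~\cite{CGM}, who use one agent and next-time
formulas for first-order coalition logic. Regarding expressivity, the idea that
a natural strategy cannot use a distinction which its guards cannot describe is
taken from~\cite{B}. Berthon et al.~\cite{BKMM} study model checking and
expressivity for natural strategies in stochastic games.

\head{Outline}
Sections~\ref{sec:pre} and~\ref{sec:logic} collect the definitions
from~\cite{B}. Section~\ref{sec:expr} treats expressivity.
Section~\ref{sec:mc} proves the main theorem and does not depend on
Section~\ref{sec:expr}. Section~\ref{sec:end} sums up.

\section{Preliminaries}\label{sec:pre}

Throughout, $\mathrm{Ag}$ and $\mathrm{AP}$ are finite nonempty sets of agents
and propositions, and each agent has infinitely many strategy variables. The
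set $\Fn$ consists of functions $[-1,1]^m\to[-1,1]$ of various arities. It
includes the constant $\top=1$, the maximum $\vee$, and $\neg x=-x$. An empty
minimum is $1$ and an empty maximum is $-1$.

\subsection{Weighted Concurrent Game Structures}

\begin{definition}
A \emph{weighted concurrent game structure} (wCGS) $\G$ has finite sets
$\mathrm{Ac}$ of actions and $V$ of states, some of which are initial. It
specifies the actions $L(a,v)\subseteq\mathrm{Ac}$ available to agent $a$ at
$v$, a successor $\delta(v,\mathbf c)$ for each profile $\mathbf c$ of
available actions, and weights $\ell(v,p)\in[-1,1]$ for $p\in\mathrm{AP}$. Each
agent has an \emph{observation} equivalence $\sim_a$ on $V$, and $L(a,\cdot)$
is constant on its classes.
\end{definition}

A \emph{history} is a nonempty finite sequence of states.

\subsection{Natural Strategies}

The \emph{conditions} $\psi$ of agent $a$ are generated by
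\[
\psi::=\top\mid K_a\gamma\mid f(\psi,\dots,\psi),\qquad
\gamma::=p\mid K_b\gamma\mid f(\gamma,\dots,\gamma),
\]
with $p\in\mathrm{AP}$, $b\in\mathrm{Ag}$ and $f\in\Fn$. At a state $v$, the
value of $p$ is $\ell(v,p)$, the value of $K_b\gamma$ is the least value of
$\gamma$ on the $\sim_b$-class of $v$, and $f$ is applied to the values of its
arguments.

A \emph{guard} is a regular expression over conditions, built with $\cdot$,
$\cup$ and ${}^*$. A history $v_0\dots v_i$ \emph{matches} a guard if the guard
generates a word $\psi_0\dots\psi_i$ in which each $\psi_j$ has value $1$ at
$v_j$.

A \emph{natural strategy with recall} for $a$ is a list $\sigma$ of rules
$(r,c)$, where $r$ is a guard of $a$ and $c$ is an action. The last guard must
be $\top^*$, and each rule must be \emph{legal}: $c$ is available to $a$ at the
end of every history that matches $r$. The action $\sigma(h)$ is that of the
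first rule whose guard $h$ matches. In a \emph{memoryless} natural strategy,
each guard is a single condition $\psi$, matched as if it were
$\top^*\cdot\psi$, and the last guard is $\top$. The settings with and without
recall are called $iR$ and $ir$.

The \emph{complexity} of a strategy is the number of symbols in its guards,
punctuation excluded. In both settings, the constant strategy that repeats an
everywhere available action has complexity at most $2$.

\section{Natural Strategy Logic}\label{sec:logic}

\subsection{\NatSL\ Syntax}

\begin{definition}
Formulas are generated by
\[
\varphi::=p\mid \exists s^{\le k}\varphi\mid (a,s)\varphi\mid (a,\sigma)\varphi
\mid f(\varphi,\dots,\varphi)\mid \X\varphi\mid \varphi\U\varphi,
\]
where $s$ is a variable of agent $a$, $\sigma$ is a natural strategy for $a$,
and $k\in\mathbb N$.
\end{definition}

The operators $\wedge$ and $\forall s^{\le k}$ are the duals of $\vee$ and
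$\exists s^{\le k}$. In a \emph{sentence}, each variable is quantified and each
temporal operator lies under a binding for every agent.

\subsection{\NatSL\ Semantics}

Fix the setting $ir$ or $iR$. An \emph{assignment} $\chi$ gives strategies to
agents and variables. Its \emph{play} $\pi=\Out(\chi,v)$ has $\pi_0=v$ and
$\pi_{i+1}=\delta\bigl(\pi_i,(\chi(a)(\pi_0\dots\pi_i))_{a\in\mathrm{Ag}}\bigr)$.%
\footnote{In~\cite{B} matching is defined on histories, but the formula for
$\Out$ passes it only $\pi_i$. We pass the whole prefix, as recall requires.
Both theorems also hold under the literal reading: in Lemma~\ref{lem:run}, let
the automata read $\pi_i$ alone.}

\begin{definition}\label{def:sem}
With $\pi=\Out(\chi,v)$, the value of a formula at a state $v$ is given by
\begin{align*}
\sem{p}_\chi(v)&=\ell(v,p),\\
\sem{\exists s^{\le k}\varphi}_\chi(v)&=
  \max_\sigma\ \sem{\varphi}_{\chi[s\mapsto\sigma]}(v),\\
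\sem{(a,s)\varphi}_\chi(v)&=\sem{\varphi}_{\chi[a\mapsto\chi(s)]}(v),\\
\sem{(a,\sigma)\varphi}_\chi(v)&=\sem{\varphi}_{\chi[a\mapsto\sigma]}(v),\\
\sem{f(\varphi_1,\dots,\varphi_m)}_\chi(v)&=
  f\bigl(\sem{\varphi_1}_\chi(v),\dots,\sem{\varphi_m}_\chi(v)\bigr),\\
\sem{\X\varphi}_\chi(v)&=\sem{\varphi}_\chi(\pi_1),\\
\sem{\varphi_1\U\varphi_2}_\chi(v)&=\sup_{i\ge0}\,
  \min\Bigl(\sem{\varphi_2}_\chi(\pi_i),\,
  \min_{j<i}\,\sem{\varphi_1}_\chi(\pi_j)\Bigr).
\end{align*}
The maximum ranges over the natural strategies of complexity at most $k$ for
the agent of $s$.
\end{definition}

As in~\cite{B}, subformulas are evaluated at states. The value of a sentence
does not depend on $\chi$.

\begin{remark}
Our examples mention one agent $a$ and one proposition $p$. Any other
proposition gets weight $-1$. Any other agent $b$ gets the actions and
observations of $a$, has no influence on $\delta$, and is bound by a prefix
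$\exists s_b^{\le2}(b,s_b)$.
\end{remark}

\section{Expressivity}\label{sec:expr}

The logic \SL\ has neither complexity bounds nor explicit strategies. Over
wCGS, its quantifiers range over uniform \emph{combinatorial} strategies. These
choose an available action as an arbitrary function of the current observation
($ir$) or of the sequence of observations ($iR$). Our argument applies whether
or not subformulas of \SL\ inherit the history played so far.

\subsection{Expressive and Distinguishing Power}

\begin{definition}
A logic \emph{separates} two pointed wCGS if one of its sentences takes
different values on them. A logic $\mathcal L_2$ is \emph{at least as
distinguishing} as $\mathcal L_1$ if it separates every pair that
$\mathcal L_1$ separates. It is \emph{at least as expressive} if each sentence
of $\mathcal L_1$ agrees on all pointed wCGS with some sentence of
$\mathcal L_2$.
\end{definition}

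The second relation implies the first.

\subsection{Expressivity of \NatSL\ vs.\ \SL}

Take the four states $(x,y)\in\{0,1\}^2$, all initial, and the actions $0,1$,
available everywhere. Put
\[
\delta((x,y),c)=(x\oplus c,\,y),\qquad \ell((x,y),p)=2x-1,
\]
where $\oplus$ is addition modulo $2$. The agent observes $x$ in $\G_1$,
observes $x\oplus y$ in $\G_2$, and observes nothing in $\G_3$. All three
models are pointed at $(0,0)$. We show that $\G_2$ looks like $\G_1$ to one
logic and like $\G_3$ to the other.

\begin{proposition}\label{p:13}
Both \NatSL\ and \SL\ separate $\G_1$ from $\G_3$.
\end{proposition}

\begin{proof}
Use $\exists s^{\le7}\,\forall t^{\le2}\,(a,t)\X\,(a,s)\X p$, without the
bounds for \SL. In $\G_1$, the strategy $((K_ap,0),(\top,1))$ moves from every
state to one with $x=1$. So does its version with recall,
$((\top^*\cdot K_ap,0),(\top^*,1))$, of complexity $7$. These also define a
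uniform combinatorial strategy, so the value is $1$ in both logics.

In $\G_3$, each condition is constant on $V$. The action of a strategy of
either kind therefore depends only on the length of the history. Given $s$, the
action $c$ that it supplies for the second $\X$ is thus independent of $t$.
When $t$ is constantly $c$, the two steps end with $x=c\oplus c=0$. Hence the
value is $-1$.
\end{proof}

\begin{proposition}\label{p:12}
\SL\ does not separate $\G_1$ from $\G_2$.
\end{proposition}

\begin{proof}
In both models a combinatorial strategy is an arbitrary map from observed bits,
or sequences of them, to actions. Only states with $y=0$ are reachable from
$(0,0)$, and there $x=x\oplus y$. So the same maps produce the same plays from
these states, and all values at these states agree, by induction on formulas.
\end{proof}

\begin{proposition}\label{p:23}
\NatSL\ does not separate $\G_2$ from $\G_3$.
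\end{proposition}

\begin{proof}
In both models every observation class contains a state with $x=0$ and a state
with $x=1$. By induction, the value at $(x,y)$ of each subformula of a
condition depends only on $x$ and is the same in both models: a knowledge
operator simply minimises over $x$. So each natural strategy acts identically
in both models. Definition~\ref{def:sem} makes no other use of observations.
\end{proof}

Thus \NatSL\ separates $\G_1$ from $\G_2$, while \SL\ does not. Likewise \SL\
separates $\G_2$ from $\G_3$, while \NatSL\ does not. This proves the
following.

\begin{theorem}[\cite{B}]\label{thm:expr}
Over pointed wCGS, in each of the settings $ir$ and $iR$, neither of \NatSL\
and \SL\ is at least as distinguishing, or at least as expressive, as the
other.
\end{theorem}

\section{Model Checking}\label{sec:mc}

\begin{definition}
The input to \emph{model checking} is a wCGS with rational weights, a state
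$v$, a sentence $\varphi$ and a predicate $P\subseteq[-1,1]$. The question is
whether $\sem{\varphi}(v)\in P$.
\end{definition}

Let $n$ be the size of the input. We spell out the size conventions on which
the algorithm of~\cite{B} also relies, since it stores strategies and values.
The bounds $k$ count in unary, so $k\le n$. Membership in $P$ is decidable in
polynomial space, as for an interval with rational endpoints. That $\Fn$ is
\emph{computable in polynomial space} means that each function application
arising in a formula or condition takes space polynomial in $n$, its rational
arguments and result included (see Remark~\ref{rem:values}). If $\Fn$ is
infinite, the symbols usable in strategies of complexity at most $n$ must also
have names that can be written and recognised in such space.

We use two classical facts. A regular expression can be converted in polynomial
time into an equivalent nondeterministic finite automaton (NFA) without
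$\varepsilon$-moves~\cite{HU}. Deciding the truth of closed prenex quantified
Boolean formulas is \PSPACE-hard~\cite{SM}.

The \emph{first-visit list} of a play consists of its distinct states, in order
of first occurrence. It has at most $|V|$ entries, and it is all that until
needs.

\begin{lemma}\label{lem:first}
If $u_0,\dots,u_t$ is the first-visit list of $\Out(\chi,v)$, then
\[
\sem{\varphi_1\U\varphi_2}_\chi(v)=\max_{m\le t}\,
\min\Bigl(\sem{\varphi_2}_\chi(u_m),\,\min_{j<m}\,\sem{\varphi_1}_\chi(u_j)\Bigr).
\]
\end{lemma}

\begin{proof}
Consider term $i$ of the supremum in Definition~\ref{def:sem}. If $\pi_i=\pi_g$
for some $g<i$, then term $i$ is a minimum over a superset of the values in
term $g$, so it can be dropped. Otherwise $i$ is the first visit to some $u_m$,
and $\{\pi_j:j<i\}=\{u_j:j<m\}$.
\end{proof}

\begin{lemma}\label{lem:run}
Let $\Fn$ be computable in polynomial space. For lists of rules of complexity
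at most $n$, polynomial space suffices
\textup{(i)} to test whether a list is a natural strategy for a given agent,
and \textup{(ii)} to compute $\pi_1$ and the first-visit list of
$\pi=\Out(\chi,v)$.
\end{lemma}

\begin{proof}
A condition can be evaluated from its definition, with recursion depth at most
$n$ and $O(n)$ values stored per level. In each guard, replace every condition
by the union of the states where it has value $1$. This gives an ordinary
regular expression over the alphabet $V$, and hence an NFA of polynomial size
that accepts a history exactly when it matches the guard.

(i) Apart from syntax, we must check that the NFA of each rule $(r,c)$ accepts
no history ending in a state where $c$ is unavailable. This is graph
reachability.

(ii) Let $Q$ be the disjoint union of the state sets of the NFAs for all the
agents' guards. Let $S_i\subseteq Q$ be the set reached on reading
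$\pi_0\dots\pi_i$. It shows which guards match, and so determines every agent's
action. Hence $(\pi_{i+1},S_{i+1})$ is a polynomial-time function of
$(\pi_i,S_i)$. There are $N=|V|\,2^{|Q|}$ pairs, and no new pair appears after
a repetition, so every first visit occurs within $N$ steps. Run $N$ steps with
a binary counter, keep only the current pair, and append $\pi_i$ to the list
whenever it is new.
\end{proof}

\begin{theorem}[\cite{B}]\label{thm:mc}
Let $\Fn$ be computable in polynomial space, and let the bounds $k$ be part of
the input, in unary. Then model checking \NatSL\ with imperfect information is
\PSPACE-complete, both with recall and for memoryless strategies.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\G_0$ have states $0,1$ and actions $0,1$, available
everywhere, with $\delta(x,c)=c$, $\ell(x,p)=2x-1$ and any observation
relation. Given a closed formula $Q_1x_1\dots Q_mx_m\,\beta(x_1,\dots,x_m)$,
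evaluate at state $0$ the sentence
\[
Q_1s_1^{\le2}\dots Q_ms_m^{\le2}\;
\beta\bigl((a,s_1)\X p,\dots,(a,s_m)\X p\bigr).
\]
The subformula $(a,s_j)\X p$ has value $1$ or $-1$ according as the first
action of $s_j$ is $1$ or $0$. The constant strategies provide both cases, so
quantifying $s_j$ amounts to quantifying this truth value. On $\{-1,1\}$ the
connectives are the Boolean ones. Hence the sentence has value in $P=\{1\}$
exactly when the given formula is true.

\emph{Upper bound.} Starting from the empty assignment, run
Definition~\ref{def:sem} as a recursive program, with Lemma~\ref{lem:first} as
the clause for until. At a quantifier, try in turn all lists of rules of
complexity at most $k$, keeping those accepted by Lemma~\ref{lem:run}(i).
Written in prefix notation, these lists have polynomial length. At a temporal
operator, obtain the required states from Lemma~\ref{lem:run}(ii). A call
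stores a state, $O(n)$ strategies of complexity at most $n$, at most one
first-visit list, and $O(n)$ values and indices. Every recursive call is on a
proper subformula, so the depth is at most $n$ and the total space is
polynomial. Finally, test whether the result lies in $P$.
\end{proof}

The proof is complete. Two remarks explain the exponential counter and the
convention on $\Fn$.

\begin{remark}\label{rem:long}
No polynomial in $k$ and $|V|$ bounds the time of first visits. In $\G_0$, take
the rules $((\top^j)^*\cdot\top^i,\,0)$ for $1\le i<j\le m$, followed by
$(\top^*,1)$, where $\top^i$ is an $i$-fold concatenation. This strategy has
complexity $k=O(m^3)$. It plays $1$ exactly when the length of the history is
divisible by every $j\le m$. From state $0$, the play therefore first reaches
state $1$ at time $\operatorname{lcm}(1,\dots,m)$, which is at least $2^m$ for
$m\ge7$~\cite{Nair}. So $\top\U p$ has value $1$, whereas stopping after
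$k\cdot|V|$ steps gives $-1$ for large $m$. This is the familiar construction
of long periods for unary automata. That natural strategies can be much smaller
than equivalent finite-state machines is known from~\cite{JMMa}.
\end{remark}

\begin{remark}\label{rem:values}
The theorem would be false if the space for a function were bounded only in
terms of its own arguments. By the space hierarchy theorem, some machine $M$
decides a language outside \PSPACE\ using space $2^m$ on words of length $m$.
Let $\mathrm{sq}(y)=y^2$. Let $g(x,y)$ be $1$ if $M$ accepts the word coded by
$x$ using no more cells than the binary fraction $y$ has digits, and $-1$
otherwise. Both functions need space polynomial in their arguments. Yet if $p$
codes a word of length $m$ and $q$ has weight $1/2$, the value of
$g(p,\mathrm{sq}^m(q))$ tells whether $M$ accepts that word.
\end{remark}

\section{Conclusion}\label{sec:end}

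We have given short proofs of the two theorems of Belardinelli et al.\ on
\NatSL. With unary bounds and functions evaluated in polynomial space, model
checking is in \PSPACE\ because until sees only the first-visit list of a play.
It is already hard for one agent, two states, bound $2$ and no until. The
incomparability with \SL\ comes from one observation, $x\oplus y$, which
combinatorial strategies can use and guards cannot.

The upper bound uses natural strategies only through Lemma~\ref{lem:run} and
the length of their descriptions. It therefore applies to any other format of
polynomial-size strategies for which that lemma holds.

\end{document}
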